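# Convergence of the direct extension of ADMM on randomly oriented separable quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of ADMM to \(m\ge3\) blocks can diverge, yet it often outperforms its provably convergent modifications. We analyze it in a random model. The objective is any separable convex quadratic, and each full column rank coefficient matrix is multiplied by an independent uniformly random orthogonal matrix. The number of blocks is fixed and the number \(l\) of constraints tends to infinity. With probability tending to one, uniformly in the data and for all penalty parameters, every eigenvalue \(z\) of the iteration matrix outside a prescribed neighbourhood of \(1\) satisfies \(|z|^2+|1-z|^2/50<1\). We deduce global linear convergence at a dimension-free rate under two conditions: the nonzero curvatures are comparable to the penalty, and neither the number of variables nor the number of flat directions is close to \(l\). No strong convexity, small penalty or correction step is needed. We also obtain local convergence for some nonsmooth problems with a planted solution, and show that the spectral result fails for general convex objectives.

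**Keywords:** augmented Lagrangian method, multi-block ADMM, convergence rate, average-case analysis, free probability

## 1 Introduction

Splitting versions of the augmented Lagrangian method (ALM) are standard tools for the problem

\[
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}
\]

where each \(\theta_i\) is closed and convex, and each \(A_i\in\mathbb R^{l\times n_i}\) has full column rank. For a penalty \(\beta>0\), the augmented Lagrangian is

\[
\mathcal L_\beta(x_1,\dots,x_m,\lambda)=\sum_i\theta_i(x_i)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .
\]

### 1.1 Two direct splittings of ALM

Minimizing over the blocks in Gauss–Seidel order gives the direct extension of ADMM:

\[
(\text{DADMM})\quad
\begin{cases}
x_i^{k+1}=\arg\min_{x_i}\mathcal L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\\
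\lambda^{k+1}=\lambda^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
\end{cases}
\]

Using \(x_j^k\) for all \(j\ne i\) gives the direct Jacobian splitting (DALM). DALM can diverge for \(m=2\) [11], and DADMM can diverge for \(m=3\), even with zero objective [4]. A recent counterexample has the identity as its third coefficient matrix [22].

Convergence can be restored by back substitution [13], relaxation [11], proximal terms [12] or a graph-based redesign [3]. Xu [23] combined a parallel step with back substitution, in order to approach Gauss–Seidel efficiency in parallel. In the experiments of [23], however, the method with the fewest iterations after tuning is DADMM, the only one tested without a convergence proof. This suggests asking whether a Gauss–Seidel sweep needs any correction when the blocks are not specially aligned with each other.

### 1.2 A brief review of convergence results for DADMM

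Deterministic results restrict the objective or the parameters. DADMM converges for small \(\beta\) when all the functions [10], or \(m-2\) of them [20], are strongly convex. It converges under an error bound if the dual step is shortened [14]. For three blocks, every \(\beta\) is admissible when the last block is a least-squares term with identity coefficient matrix [16].

The closest work is that of Sun, Luo and Ye [19], extended to quadratic objectives in [5]. They permute the blocks at random in each iteration and prove convergence of the expected iterate. They also report that the cyclic method converges in simulations with Gaussian data, although it diverges for several other distributions. Average-case analyses of gradient methods, such as [17], use the spectrum of one symmetric matrix. DADMM instead involves a nonnormal product of \(m\) noncommuting factors.

### 1.3 Contributions and outline of the paper

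Except in Sections 4.3 and 5.2, we take

\[
\theta_i(x_i)=\tfrac12x_i^TH_ix_i+d_i^Tx_i,\qquad H_i\succeq0,\qquad A_i=O_i\bar A_i .\tag{1.2}
\]

The matrices \(H_i,\bar A_i\) are deterministic, and \(O_1,\dots,O_m\) are independent Haar orthogonal matrices. Thus each block is arbitrary, and only the relative position of the blocks is random. Independent matrices \(A_i\) with i.i.d. centered Gaussian entries fit this model after conditioning on the \(A_i^TA_i\).

For fixed \(m\) and \(l\to\infty\), we prove the following with probability tending to one.

* **Location of the spectrum (Theorem 4.1).** For all \(\beta\), the eigenvalues of DADMM at distance at least a prescribed \(\delta\) from \(1\) lie in the disc
\[
\mathbb D=\{z\in\mathbb C:\ |z|^2+\tfrac1{50}|1-z|^2<1\}.
\]
No further assumption on the data is needed, and the disc does not depend on \(m\).
* **Linear convergence (Theorem 4.2).** Suppose that the nonzero curvatures are comparable to \(\beta\), and that \(\sum_i n_i/l\) and \(\sum_i\dim\ker H_i/l\) stay away from \(1\). Then DADMM converges from every starting point, whenever a solution exists, at a rate independent of \(l\).
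* **Nonsmooth problems (Corollary 4.1).** Under similar conditions, DADMM converges locally on smooth-plus-polyhedral problems with a planted nondegenerate solution.

To our knowledge, no previous result gives convergence of the unmodified method on such a class, with any number of blocks and without strong convexity or a small step.

Several tools are borrowed. We use the strong convergence theorem of Schultz [18], the real version of [9], and the coupling by monotone functions of Collins and Male [6]. Locating a spectrum by centering free variables and testing their variances goes back to Haagerup and Larsen [8] and Lehner [15]. Our centering equations are those of multiplicative subordination [2]. The main new step is to solve these equations, with subcritical variances, at every \(z\notin\mathbb D\cup\{1\}\) and for all block spectra.

Section 2 reduces the question to operators on a Hilbert space, and Section 3 settles it there. Section 4 proves the convergence results. Section 5 gives two examples that mark their limits.

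## 2 Preliminaries

### 2.1 DADMM in the pseudo variables

As in [23], we work with the products \(A_ix_i\). Fix a KKT point \((x^*,\lambda^*)\), and put

\[
u_i=A_i(x_i-x_i^*),\qquad w=(\lambda-\lambda^*)/\beta,\qquad v=(u_1,\dots,u_m,w).
\]

The optimality conditions of the subproblems turn DADMM into \(v^+=Tv\), where

\[
u_i^+=S_i\Big(w-\sum_{j<i}u_j^+-\sum_{j>i}u_j\Big),\qquad w^+=w-\sum_ju_j^+,\tag{2.1}
\]

and \(S_i=\beta A_i(H_i+\beta A_i^TA_i)^{-1}A_i^T\).

We call the eigenvalues of \((A_i^TA_i)^{-1}H_i\) the *curvatures* of block \(i\). They do not depend on \(O_i\). Each curvature \(\varkappa\) gives an eigenvalue \(\beta/(\beta+\varkappa)\) of \(S_i\), and the other \(l-n_i\) eigenvalues vanish. The eigenvectors and the order of the eigenvalues do not depend on \(\beta\).

Formula (2.1) defines \(T=T(S)\) for any self-adjoint operators \(0\preceq S_i\preceq I\) on a complex Hilbert space. Its norm is bounded in terms of \(m\). For zero objectives, a relation like the next one appears in [19].

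**Lemma 2.1** Let \(z\notin[0,1]\), and put

\[
s=1-\frac1z,\qquad\kappa=1-s^2,\qquad\chi(t)=\frac{1-t}{1-t+st}.
\]

Then \(z\) is an eigenvalue of \(T\) if and only if there is a nonzero solution of

\[
y_i=\chi(S_i)y_{i-1}\quad(1\le i\le m),\qquad y_0=\kappa y_m .\tag{2.2}
\]

**Proof** Put \(y_i=w-z\sum_{j\le i}u_j-\sum_{j>i}u_j\) for \(0\le i\le m\). Then

\[
y_{i-1}-y_i=(z-1)u_i,\qquad zy_0-y_m=(z-1)w,
\]

so \(v\mapsto y\) is a bijection. The equation \(Tv=zv\) says that \((z-S_i)u_i=S_iy_{i-1}\) and \(zw=y_m\). Eliminating \(u_i\) and \(w\) gives (2.2). \(\square\)

### 2.2 Separated families

We call \(S_1,\dots,S_m\) a *separated family with laws* \(\mu_1,\dots,\mu_m\) if there are mutually orthogonal projections \(P_i\) such that, with \(P_i^\perp=I-P_i\),

\[
P_i^\perp f(S_i)P_i^\perp=\Big(\int f\,d\mu_i\Big)P_i^\perp\qquad\text{for all }f\in C[0,1].\tag{2.3}
\]

The \(\mu_i\) are probability measures on \([0,1]\). The spectrum of \(S_i\) may be larger than the support of \(\mu_i\). The next argument is in the spirit of norm estimates on free groups [1].

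**Lemma 2.2** For a separated family, let \(B_i=f_i(S_i)\), where \(f_i\) is continuous, \(\int f_i\,d\mu_i=0\) and \(\int|f_i|^2d\mu_i=\nu_i\). Let \(c_{ij}\in\mathbb C\) with \(c_{ii}=0\). If \(M=(\nu_i|c_{ij}|^2)\) has spectral radius below \(1\), then the system

\[
e_i=B_iq_i,\qquad q_i=\sum_jc_{ij}e_j
\]

has only the zero solution.

**Proof** Choose a positive vector \(h\) and \(\rho<1\) with \(Mh\le\rho h\). By (2.3), \(P_i^\perp B_iP_i^\perp=0\) and \(\|P_i^\perp B_i\|^2\le\nu_i\). The Cauchy–Schwarz inequality gives

\[
\|P_i^\perp e_i\|^2\le\nu_i\|P_iq_i\|^2\le\rho h_i\sum_{j\ne i}\frac{\|P_ie_j\|^2}{h_j}.
\]

Divide by \(h_i\), sum over \(i\), and use \(\sum_{i\ne j}\|P_ie_j\|^2\le\|P_j^\perp e_j\|^2\). It follows that \(P_i^\perp e_i=0\) for every \(i\).

Hence the \(e_j\) are mutually orthogonal, and \(q_i=P_i^\perp q_i\). Now (2.3) gives \(\|e_i\|^2=\nu_i\|q_i\|^2=\sum_jM_{ij}\|e_j\|^2\), which forces \(e=0\). \(\square\)

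For \(p\in[0,1]^m\), \(\eta\in\mathbb C\) and \(E\ge0\), define

\[
g_i(\eta)=1-p_i+p_i\eta,\qquad G=\prod_ig_i,\qquad\Phi(p,E)=1-\sum_ip_i\prod_{j>i}g_j(E).
\]

Telescoping gives

\[
(1-E)\Phi(p,E)=G(E)-E.\tag{2.4}
\]

In particular \(\Phi\) is symmetric in \(p\). Also \(\Phi(p,0)=\prod_i(1-p_i)\) and \(\Phi(p,1)=1-\sum_ip_i\).

**Lemma 2.3** Let \(p\in[0,1)^m\) and \(V_i=p_i/(1-p_i)\). Let \(M(p,E)\) have zero diagonal, with \((i,j)\) entry \(V_i\) for \(j<i\) and \(EV_i\) for \(j>i\). If \(\Phi(p,E)>0\), its spectral radius is below \(1\).

**Proof** Increasing the \(p_i\) slightly preserves \(\Phi>0\) and does not decrease the spectral radius. So assume that all \(p_i>0\), and put \(h_i=p_i\prod_{j>i}g_j(E)>0\). Telescoping gives

\[
\sum_{j<i}h_j+E\sum_{j>i}h_j=(1-p_i)\prod_{j>i}g_j(E)-\Phi .
\]

Thus \((M(p,E)h)_i=h_i-V_i\Phi<h_i\) for every \(i\). \(\square\)

### 2.3 Limits of randomly oriented blocks

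Let \(X_1^{(l)},\dots,X_m^{(l)}\) be \(l\times l\) GOE matrices with off-diagonal variance \(1/l\), independent over both \(i\) and \(l\). Define

\[
\mathcal S_l=\big\{(\varphi_1(X_1^{(l)}),\dots,\varphi_m(X_m^{(l)})):\ \varphi_i:\mathbb R\to[0,1]\text{ nondecreasing}\big\}.
\]

A GOE matrix has distinct eigenvalues and Haar distributed eigenvectors. We may therefore couple (1.2) with these matrices by matching ordered eigenvectors. Then \((S_1,\dots,S_m)\in\mathcal S_l\) for every \(\beta>0\).

Let \(L_1,\dots,L_m\) be the left creation operators on the full Fock space \(\mathcal F\) over \(\mathbb C^m\). They are isometries with orthogonal ranges, and \(X_i^\infty=L_i+L_i^*\) form a free semicircular system [21]. We use three known results.

1. Almost surely, the spectral distribution of \(X_i^{(l)}\) tends to the semicircle law (Wigner's theorem).
2. Almost surely, \(\|Q(X^{(l)})\|\to\|Q(X^\infty)\|\) for every noncommutative polynomial \(Q\) [18].
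3. Let \(\pi_0\) represent a \(C^*\)-subalgebra \(\mathcal A\subset\mathcal B\) on \(\mathcal H_0\). Then \(\mathcal B\) has a representation \(\pi\) on some \(\mathcal H\supset\mathcal H_0\) with \(\pi(a)|_{\mathcal H_0}=\pi_0(a)\) for \(a\in\mathcal A\) [7, Proposition 2.10.2].

An *ultraproduct* of the spaces \(\mathbb C^l\) is the Hilbert space of bounded sequences, modulo null sequences, with inner products taken as limits along a free ultrafilter. Bounded sequences of matrices act on it. A sequence of approximate unit eigenvectors becomes an exact eigenvector.

**Lemma 2.4** Almost surely, every sequence \(S^{(l)}\in\mathcal S_l\), indexed by infinitely many \(l\), has a subsequence with the following properties. The spectral distributions of \(S_i^{(l)}\) converge to laws \(\mu_i\). The ultraproduct operators \(S_i\) are restrictions, to a common invariant subspace, of a separated family with these laws.

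**Proof** Work on the event where results 1 and 2 hold. By Helly's theorem, assume \(\varphi_i^{(l)}\to\varphi_i\) pointwise. Let \(J_i\) be the countable set of discontinuities of \(\varphi_i\). Monotonicity gives \(\varphi_i^{(l)}(t_l)\to\varphi_i(t)\) whenever \(t_l\to t\notin J_i\). So the spectral distributions converge to the image \(\mu_i\) of the semicircle law under \(\varphi_i\).

Let \(X_i\) be the ultraproduct of \(X_i^{(l)}\), acting on \(\mathcal H_0\). It commutes with \(S_i\). If \(f\ge0\) is continuous and supported in \([a,a']\), then

\[
\varphi_i(a)f(X_i)\preceq S_if(X_i)\preceq\varphi_i(a')f(X_i),
\]

because the corresponding inequalities hold for each \(l\). Letting \(f\uparrow1_{(a,a')}\) gives

\[
\|(S_i-\varphi_i(X_i))1_{(a,a')}(X_i)\|\le\varphi_i(a')-\varphi_i(a).
\]

The set \(\mathbb R\setminus J_i\) is covered by countably many intervals on which this bound is as small as we like. Therefore \(S_i=\varphi_i(X_i)\) on the range of \(1_{\mathbb R\setminus J_i}(X_i)\).

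By result 2, \(X_i^\infty\mapsto X_i\) defines a representation of the unital \(C^*\)-algebra generated by the \(X_i^\infty\). Use result 3 to extend it to a representation \(\pi\) of all bounded operators on \(\mathcal F\). Restricting to the range of \(\pi(I)\), we may assume that \(\pi\) is unital. Put \(X_i'=\pi(X_i^\infty)\) and \(P_i=\pi(L_iL_i^*)\). The \(P_i\) are mutually orthogonal, and \(\mathcal H_0\) reduces each \(X_i'\).

A power of \(X_i^\infty\) is a linear combination of terms \(L_i^j(L_i^*)^k\). Compression by \(I-L_iL_i^*\) leaves only the constant term, which is the semicircle moment. So every unit vector in the range of \(P_i^\perp\) has the semicircle law as its spectral measure for \(X_i'\). That law gives no mass to \(J_i\).

Extend \(S_i\) by \(\varphi_i(X_i')\) on \(\mathcal H_0^\perp\). The extension equals \(\varphi_i(X_i')\) on the range of \(1_{\mathbb R\setminus J_i}(X_i')\). This reducing subspace contains the range of \(P_i^\perp\), and (2.3) follows. \(\square\)

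### 2.4 A basic assumption

Put \(n=\sum_in_i\) and \(n_0=\sum_i\dim\ker H_i\). The following assumption is used only to control the spectrum near \(1\).

**Assumption \((\mathrm A_\varepsilon)\)**, for \(0<\varepsilon<1\). Every nonzero curvature lies in \([\varepsilon\beta,\beta/\varepsilon]\), and

\[
|n-l|\ge\varepsilon l,\qquad|n_0-l|\ge\varepsilon l .
\]

Zero curvatures are allowed. Since \(\varepsilon\) may be any fixed positive number below \(1\), the penalty need not be small relative to the curvatures.

## 3 The spectrum in the limit

Fix \(z\notin\mathbb D\cup\{1\}\). Then \(z\notin[0,1]\), and the number \(s\) in Lemma 2.1 satisfies

\[
s\ne0,\qquad2\operatorname{Re}s\ge0.98|s|^2.\tag{3.1}
\]

Introduce the ray and the compact arc

\[
\mathcal R=\{1+sr:r\ge0\},\qquad\Gamma=\chi([0,1])=\{0\}\cup\{1/\omega:\omega\in\mathcal R\}.
\]

### 3.1 Two scalar inequalities

Let \(h(\sigma)=\frac23\sigma^{3/2}e^{\sigma/2}\), and define

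\[
\mathcal K=\{\xi:|\xi|\le1/3.2\}\cup\{e^{-\sigma+\mathrm i\vartheta}:\sigma\ge0,\ |\vartheta|\le h(\sigma)\}.
\]

This set is closed, symmetric about the real axis, and star-shaped about \(0\). It contains \([0,1]\). The first lemma shows that the boundary case \(\Phi=0\) of Lemma 2.3 always leads into \(\mathcal K\).

**Lemma 3.1** If \(p\in[0,1]^m\), \(\eta\ne0\) and \(\Phi(p,|\eta|^2)=0\), then \(G(\eta)/\eta\in\mathcal K\).

**Proof** By conjugation, assume \(\eta=e^{x+\mathrm i\phi}\) with \(0\le\phi\le\pi\), and put \(E=e^{2x}\). Define \(\tau_i\in[0,1]\) by \(g_i(E)=E^{\tau_i}\), or by \(\tau_i=p_i\) if \(x=0\). The hypothesis gives \(\sum_i\tau_i=1\). Substitution yields

\[
\xi:=\frac{G(\eta)}\eta=e^{-\mathrm i\phi}\prod_i\zeta(\tau_i),\qquad
\zeta(t)=\frac{\sinh((1-t)x)+e^{\mathrm i\phi}\sinh(tx)}{\sinh x},
\]

with the limit understood at \(x=0\). For fixed \(\tau\), this expression is even in \(x\) and continuous in \((x,\phi)\). Since \(\mathcal K\) is closed, we may assume \(x>0\) and \(0<\phi<\pi\).

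*Step 1: one factor.* We have

\[
e^{-\mathrm i\phi/2}\zeta(t)=\cos\frac\phi2\,\frac{\cosh((t-\frac12)x)}{\cosh(x/2)}+\mathrm i\sin\frac\phi2\,\frac{\sinh((t-\frac12)x)}{\sinh(x/2)}.\tag{3.2}
\]

Thus \(Y=|\zeta|^2\) satisfies

\[
Y(t)=Y_0+(1-Y_0)\frac{\sinh^2((\frac12-t)x)}{\sinh^2(x/2)},\qquad Y_0=\frac{\cos^2(\phi/2)}{\cosh^2(x/2)}.\tag{3.3}
\]

Put \(a=-\frac12\log Y\) and \(K=(1-Y_0)x\coth(x/2)\). For \(0\le t\le\frac12\),

\[
-Y'(t)=2K\frac{\sinh((1-2t)x)}{\sinh x}\le2K(1-2t).
\]

Also, (3.2) gives \(Y(t)\le\cosh^2((\frac12-t)x)/\cosh^2(x/2)\), so

\[
a'(t)\ge K\frac{\tanh((\frac12-t)x)}{\tanh(x/2)}\ge K(1-2t).
\]

Integrating, and using the symmetry about \(\frac12\), we obtain on \([0,1]\)

\[
1-Y(t)\le2Kt(1-t),\qquad a(t)\ge Kt(1-t).\tag{3.4}
\]

The argument \(\Theta=\arg\zeta\) satisfies \(\Theta(0)=0\), \(\Theta(1-t)=\phi-\Theta(t)\) and \(\Theta'=c/Y\), where \(c=x\sin\phi/\sinh x\). Moreover,

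\[
c^2\le4Y_0\sin^2(\phi/2)\le4Y_0(1-Y_0)\le2KY_0 .\tag{3.5}
\]

*Step 2: the product.* Let \(\tau_1\) be the largest weight, and put \(\bar\tau=1-\tau_1\) and \(J(t)=\Theta(t)-ct\). Then \(\xi=e^{-\sigma+\mathrm i\vartheta}\), where

\[
\sigma=\sum_ia(\tau_i)\ge K\bar\tau,\qquad\vartheta=\sum_{i\ge2}J(\tau_i)-J(\bar\tau).
\]

We may assume \(\sigma<\log3.2\). Let \(Y_*\) be the minimum of \(Y\) on \([0,\bar\tau]\). For \(t\le\bar\tau\), (3.4) and (3.5) give

\[
0\le J(t)=c\int_0^t\frac{1-Y}Y\le\frac{\sqrt2K^{3/2}}{\sqrt{Y_*}}\,t^2\Big(1-\frac{2t}3\Big)\le\frac23\frac{(Kt)^{3/2}}{\sqrt{Y_*}}.
\]

The last step uses \(\sqrt t(1-2t/3)\le\sqrt2/3\). Since \(\sum_{i\ge2}\tau_i^{3/2}\le\bar\tau^{3/2}\), it follows that

\[
|\vartheta|\le\tfrac23(K\bar\tau)^{3/2}Y_*^{-1/2}.\tag{3.6}
\]

*Step 3: the case \(\bar\tau\le\frac12\).* Put \(r=K\bar\tau/2\le\sigma/2\). By (3.4), \(\sum_{i\ge2}a(\tau_i)\ge r\). Hence \(Y_*^{-1/2}=e^{a(\tau_1)}\le e^{\sigma-r}\). The function \(r^{3/2}e^{-r}\) increases on \([0,\frac32]\), so (3.6) gives

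\[
|\vartheta|\le\tfrac23(2r)^{3/2}e^{\sigma-r}\le h(\sigma).
\]

*Step 4: the case \(\bar\tau>\frac12\).* Now all \(\tau_i<\frac12\). Put \(\bar Y=\max(Y_0,1/3.2)\). For \(0\le r\le1\), we claim that

\[
Y(r/2)\le1-(1-\bar Y)r(2-r)\le\bar Y^{\,r}.
\]

The first inequality follows from (3.3). For the second, the difference of the two sides vanishes at \(r=0,1\), and its second derivative is at most \((\log\bar Y)^2-2(1-\bar Y)\). This number is nonpositive: the function \(2(1-e^{-t})-t^2\) is concave, vanishes at \(0\), and is positive at \(\log3.2\).

Taking \(r=2\tau_i\) and multiplying gives \(e^{-2\sigma}\le\bar Y^2\). Thus \(\bar Y\ge e^{-\sigma}>1/3.2\), and so \(Y_*=Y_0=\bar Y\ge e^{-\sigma}\). Again (3.6) gives \(|\vartheta|\le h(\sigma)\). \(\square\)

**Lemma 3.2** If \(\xi\in\mathcal K\) and \(\alpha_1,\dots,\alpha_m\in\Gamma\), then \(\kappa\,\xi\,\alpha_1\cdots\alpha_m\ne1\).

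**Proof** Suppose that the product equals \(1\). By conjugation, assume \(\operatorname{Im}s\ge0\). Put \(x=\operatorname{Re}s\) and \(q=|s|^2\), and write \(\kappa=Re^{-\mathrm i\psi}\) with \(0\le\psi\le\pi\). By (3.1), \(q<4.17\) and

\[
R^2=(1+q)^2-4x^2\le1+2q+0.04q^2\le1+2.17q<3.2^2.\tag{3.7}
\]

The derivative of \(\log(1+sr)\) in \(r\ge0\) has argument in \([0,\arg s]\). Hence \(\prod_i\alpha_i^{-1}=e^{U+\mathrm iW}\), with \(U\ge0\) and \(0\le W\le U\sqrt q/x\). With \(L=\log R\), we get

\[
\xi=e^{-(L-U)+\mathrm i(\psi+W)}.
\]

Since \(|\xi|>1/3.2\) and \(\xi\in\mathcal K\), we have \(0\le U\le L\), and \(\psi+W\) is within \(h(L)\) of a multiple of \(2\pi\). We show that instead

\[
h(L)<\psi+W<2\pi-h(L).\tag{3.8}
\]

For the upper bound, use (3.7) and \(\log(1+t)\le\sqrt t\) to obtain \(W\le\sqrt{2.17}/0.98<1.51\). Also \(h(L)<h(\log3.2)<1.5\), and \(\pi+1.51+1.5<2\pi\).

For the lower bound, the identity \(|1-\kappa|=q\) gives

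\[
4R\sin^2\frac\psi2=q^2-(R-1)^2=4x^2\,\frac{q+R-1}{q+R+1}\ge0.96\,q^2\,\frac{q+R-1}{q+R+1}.
\]

In particular \(\psi>0\). The last expression increases with \(q\), and \(q\ge0.92(R^2-1)/2\) by (3.7). Therefore

\[
\psi^2\ge0.96\cdot0.92^3\,\frac{(R-1)^3(R+3)}{4R}\ge0.74\,L^3R^{3/4},
\]

where we used \(R-1\ge L\sqrt R\) and \((R+3)/4\ge R^{1/4}\). On the other hand, \(h(L)^2=\frac49L^3R\le0.6L^3R^{3/4}\). This proves (3.8). \(\square\)

### 3.2 How to center the blocks?

For \(\omega\notin\mathcal R\), the function \(F_\omega=\chi/(1-\omega\chi)\) is continuous on \([0,1]\). The next lemma replaces an arbitrary law by a two-point law with the same mean and variance of \(F_\omega\).

**Lemma 3.3** For every probability measure \(\mu\) on \([0,1]\), there are continuous functions \(p:\mathbb C\setminus\mathcal R\to[0,1)\) and \(\alpha:\mathbb C\setminus\mathcal R\to\Gamma\) such that

\[
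\int F_\omega\,d\mu=(1-p)\hat F,\qquad\int|F_\omega|^2d\mu=(1-p)|\hat F|^2,\qquad\hat F=\frac\alpha{1-\omega\alpha}.
\]

**Proof** If \(\mu\) is the point mass at \(1\), take \(p=\alpha=0\). Otherwise call the two integrals \(I_1\) and \(I_2>0\). On \([0,1)\), the function \(1/F_\omega\) takes values in the closed convex set \(\mathcal R-\omega\), which does not contain \(0\). Its mean under \(|F_\omega|^2d\mu/I_2\) is \(\bar I_1/I_2\). Hence \(\bar I_1/I_2=1/\alpha-\omega\) for some nonzero \(\alpha\in\Gamma\). Put \(1-p=|I_1|^2/I_2\in(0,1]\). Both identities follow, and these formulas are continuous in \(\omega\). \(\square\)

**Lemma 3.4** For any laws \(\mu_1,\dots,\mu_m\), there are \(\eta\in\mathbb C\) and \(\omega_i\notin\mathcal R\) with the following property. Let \(p_i,\alpha_i\) be given by Lemma 3.3 for \((\mu_i,\omega_i)\), and put \(t_i=\alpha_ig_i(\eta)\). Then

\[
\eta=\kappa\prod_jt_j,\qquad\omega_i=\kappa\prod_{j\ne i}t_j,\qquad\Phi(p,|\eta|^2)>0.\tag{3.9}
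\]

**Proof** We first treat \(p\) and \(\alpha\) as free variables. Let \(Z\) be the set of \((\gamma,p,\alpha,\eta)\in[0,1]\times[0,1]^m\times\Gamma^m\times\mathbb C\) such that

\[
\eta=\gamma\kappa\prod_jt_j,\qquad\Phi(p,|\eta|^2)\ge0.
\]

On \(Z\), put \(\omega_i=\gamma\kappa\prod_{j\ne i}t_j\). We establish three facts.

*(i) If \(\eta\ne0\), then \(\Phi>0\).* Otherwise \(\xi=\gamma G(\eta)/\eta\) lies in \(\mathcal K\) by Lemma 3.1, and \(\kappa\xi\prod_j\alpha_j=1\). This contradicts Lemma 3.2.

*(ii) \(Z\) is compact.* It is closed, so it suffices to bound \(\eta\). Write \(G(\eta)=\sum_kG_k\eta^k\). The \(G_k\) are nonnegative and sum to \(1\). If \(E=|\eta|^2>1\), then \(G(E)\le E\) by (2.4), and so \(\sum_{k\ge2}G_k|\eta|^k\le G(E)/E\le1\). Hence

\[
|\eta|\,\Big|1-\kappa\gamma G_1\prod_j\alpha_j\Big|\le2|\kappa|.
\]

The second factor is bounded away from zero, by Lemma 3.2 and the compactness of \([0,1]\times\Gamma^m\).

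*(iii) No \(\omega_i\) lies in \(\mathcal R\).* Suppose that \(\omega_i\in\mathcal R\). If \(\eta=0\), then

\[
1=\kappa\cdot\Big(\gamma\prod_{j\ne i}(1-p_j)\Big)\cdot\omega_i^{-1}\prod_{j\ne i}\alpha_j,
\]

contrary to Lemma 3.2.

If \(\eta\ne0\), consider the affine function \(r\mapsto(1-r+r\eta)/t_i\). It equals \(1/\alpha_i\) at \(r=p_i\) and \(\omega_i\) at \(r=1\), so it stays in \(\mathcal R\) between these values. We can therefore raise \(p_i\) continuously to \(1\), adjusting \(\alpha_i\in\Gamma\) so that \(t_i\) is unchanged. When \(p_i=1\) we have \(\Phi\le0\); by symmetry it suffices to check this for \(i=m\), where it is immediate. So we meet a point of \(Z\) with \(\Phi=0\) and \(\eta\ne0\), contrary to (i).

Now let \(p,\alpha\) depend on \(\omega\) through Lemma 3.3. The set

\[
\Omega=\{(\eta,\omega):\ \omega_i\notin\mathcal R\text{ for all }i,\ \ \Phi(p(\omega),|\eta|^2)>0\}
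\]

is open and contains \(0\). The right sides of the equations in (3.9) define a continuous map \(\Psi:\Omega\to\mathbb C^{m+1}\).

The fixed points of the maps \(\gamma\Psi\), \(0\le\gamma\le1\), form a compact subset of \(\Omega\). Indeed, by (ii), any sequence of them has a subsequence whose associated points converge in \(Z\). By (iii), the limit has \(\omega_i\notin\mathcal R\). Continuity then gives \(p=p(\omega)\), \(\alpha=\alpha(\omega)\) and \(p_i<1\). Finally \(\Phi>0\) at the limit, by (i) if \(\eta\ne0\) and by \(\Phi(p,0)=\prod_i(1-p_i)\) otherwise.

Choose a bounded open neighbourhood of this compact set with closure in \(\Omega\). On it, the Brouwer degree of \(I-\gamma\Psi\) at \(0\) is independent of \(\gamma\), and equals \(1\) for \(\gamma=0\). Hence \(\Psi\) has a fixed point in \(\Omega\). \(\square\)

### 3.3 Exclusion of eigenvalues

**Proposition 3.1** For a separated family, every eigenvalue of \(T\) lies in \(\mathbb D\cup\{1\}\).

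**Proof** Let \(z\notin\mathbb D\cup\{1\}\), let \(y\) solve (2.2), and take the numbers of Lemma 3.4. Put

\[
e_i=y_i-t_iy_{i-1},\qquad q_i=y_{i-1}-\omega_iy_i .
\]

Then \(y_i=F_{\omega_i}(S_i)q_i\). Since \(\omega_it_i=\eta\), we get \(e_i=f_i(S_i)q_i\) with \(f_i=(1-\eta)F_{\omega_i}-t_i\).

The relations \(t_i=\alpha_ig_i(\eta)\) and \(\omega_it_i=\eta\) imply \(t_i=(1-p_i)(1-\eta)\hat F_i\). Lemma 3.3 therefore gives

\[
\int f_i\,d\mu_i=0,\qquad\nu_i=\int|f_i|^2d\mu_i=V_i|t_i|^2 .
\]

Next apply \(y_j=t_jy_{j-1}+e_j\) and \(y_0=\kappa y_m\) around the cycle, from \(y_i\) to \(y_{i-1}\). The coefficient of \(y_i\) is \(\omega_i\), so \(q_i=\sum_{j\ne i}c_{ij}e_j\), where

\[
c_{ij}=\prod_{j<k<i}t_k\quad(j<i),\qquad c_{ij}=\kappa\prod_{k<i}t_k\prod_{k>j}t_k\quad(j>i).
\]

If no \(t_i\) vanishes, then

\[
(\nu_i|c_{ij}|^2)=D\,M(p,|\eta|^2)\,D^{-1},\qquad D=\operatorname{diag}(|t_1\cdots t_i|^2).
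\]

By continuity in \(t\), with \(p\) fixed and \(\eta=\kappa\prod_jt_j\), the two matrices have the same spectrum in all cases. Lemmas 2.3 and 2.2 give \(e=0\). Hence \(q=0\) and \(y=0\), and Lemma 2.1 completes the proof. \(\square\)

## 4 Convergence

Below, *with high probability* means with probability at least \(1-o(1)\) as \(l\to\infty\). The \(o(1)\) term depends only on \(l\), \(m\) and the stated parameter \(\delta\) or \(\varepsilon\). It does not depend on \(n_i\), \(H_i\) or \(\bar A_i\).

### 4.1 Location of the spectrum

**Theorem 4.1** For every \(m\ge2\) and \(\delta>0\), there is \(C=C(m,\delta)\) such that the following holds with high probability in model (1.2). For all \(\beta>0\) and all \(z\notin\mathbb D\) with \(|z-1|\ge\delta\),

\[
\|(zI-T)^{-1}\|\le C.
\]

In particular, every eigenvalue satisfies \(|z-1|<\delta\) or \(|z|^2+|1-z|^2/50<1\).

**Proof** Let \(C_l\in(0,\infty]\) be the supremum of this resolvent norm over all such \(z\) and all \(S\in\mathcal S_l\). Work on the event of Lemma 2.4, and suppose that \(\limsup C_l=\infty\).

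Along a subsequence there are then \(S^{(l)}\), \(z_l\) and unit vectors \(v_l\) with \((z_lI-T(S^{(l)}))v_l\to0\). The \(z_l\) are bounded, so we may assume \(z_l\to z\notin\mathbb D\cup\{1\}\). The entries of \(T(S)\) are polynomials in the \(S_i\). By Lemma 2.4, \(z\) is thus an eigenvalue of \(T\) for a separated family. This contradicts Proposition 3.1.

So \(\limsup C_l\) is finite almost surely. The \(C_l\) are independent, and Kolmogorov's zero-one law shows that this limit superior is a constant \(C_0\). Hence \(\mathbb P(C_l>C_0+1)\to0\). \(\square\)

### 4.2 Global convergence at a linear rate

To treat the point \(z=1\), we need a standard property of random subspaces. It has a short proof in our setting.

**Lemma 4.1** There is \(c=c(m,\varepsilon)>0\) such that, with high probability, all tuples of projections \((\Pi_1,\dots,\Pi_m)\in\mathcal S_l\) satisfy the following.

* If \(\sum_i\operatorname{tr}\Pi_i\ge(1+\varepsilon)l\), then \(\sum_i\Pi_i\succeq cI\).
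* If \(\sum_i\operatorname{tr}\Pi_i\le(1-\varepsilon)l\), then \(\|\sum_iu_i\|^2\ge c\sum_i\|u_i\|^2\) whenever \(\Pi_iu_i=u_i\) for all \(i\).

In both cases the nonzero eigenvalues of \(\sum_i\Pi_i\) are at least \(c\).

**Proof** As in Theorem 4.1, it suffices to exclude exact null vectors for a separated family. The construction in Lemma 2.4 gives projections, since the \(\varphi_i\) can be taken with values in \(\{0,1\}\). Let \(p_i=\lim\operatorname{tr}\Pi_i/l\).

In the first case, suppose \(\Pi_iw=0\) for all \(i\). By (2.3), \(\|P_i^\perp(I-\Pi_i)\|^2\le1-p_i\), so \(\|P_iw\|^2\ge p_i\|w\|^2\). Summing and using \(\sum_ip_i>1\) gives \(w=0\).

In the second case, suppose \(\sum_iu_i=0\) and \(\Pi_iu_i=u_i\). Then \(u_i=-B_i\sum_{j\ne i}u_j\), where \(B_i=(\Pi_i-p_iI)/(1-p_i)\) has mean zero and variance \(V_i\). Since \(\Phi(p,1)>0\), Lemmas 2.3 and 2.2 give \(u=0\).

Finally, \(\sum_i\Pi_i\) is the product of the summation map on \(\bigoplus_i\operatorname{ran}\Pi_i\) with its adjoint. This gives the last assertion. \(\square\)

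**Theorem 4.2** For every \(m\ge2\) and \(\varepsilon\in(0,1)\), there are \(C<\infty\) and \(\rho<1\) such that the following holds with high probability in model (1.2). Let \(\beta\) be any penalty for which \((\mathrm A_\varepsilon)\) holds, and let \(b,d_1,\dots,d_m\) be any vectors for which a KKT point exists. Then DADMM converges to a KKT point from every starting point. With \(v^k=(A_1x_1^k,\dots,A_mx_m^k,\lambda^k/\beta)\),

\[
\|v^k-v^\infty\|\le C\rho^k\|v^0-v^\infty\|\qquad(k\ge0).
\]

**Proof** Translate by a KKT point, as in (2.1). All constants below depend only on \(m\) and \(\varepsilon\).

Let \(\Pi_i\) project onto \(\operatorname{ran}A_i=\operatorname{ran}S_i\), and let \(\Pi_i'\) project onto \(A_i\ker H_i=\ker(I-S_i)\). Both tuples belong to \(\mathcal S_l\), and their total traces are \(n\) and \(n_0\). So Lemma 4.1 applies to both. Put

\[
\mathcal N=\Big\{(u,w):\ \Pi_iw=0,\ \ \Pi_i'u_i=u_i\text{ for all }i,\ \ \sum_iu_i=0\Big\}.
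\]

The points of \(\mathcal N\) correspond to KKT points and are fixed by \(T\). For a real \(v\) and \(v^+=Tv\), put

\[
y_i=w-\sum_{j\le i}u_j^+-\sum_{j>i}u_j,\qquad r_i=y_i+u_i^+ .
\]

By (2.1), \(u_i^+=S_ir_i\) and \(y_i=(I-S_i)r_i\).

*Step 1: an invariant complement.* For \(\bar v=(\bar u,\bar w)\in\mathcal N\), define

\[
\Lambda(v,\bar v)=w^T\bar w+\sum_{j\le i}u_j^T\bar u_i .
\]

We have \(\bar w^Tu_j^+=0\), \(\bar u_i^Ty_i=0\) and \(\sum_i\bar u_i=0\). These identities give \(\Lambda(Tv,\bar v)=\Lambda(v,\bar v)\). Moreover,

\[
\Lambda(\bar v,\bar v)=\|\bar w\|^2+\tfrac12\|\bar u\|^2,\qquad|\Lambda(v,\bar v)|\le m\|v\|\|\bar v\|.
\]

Thus \(\mathcal M=\{v:\Lambda(v,\bar v)=0\ \forall\bar v\in\mathcal N\}\) is a \(T\)-invariant complement of \(\mathcal N\). The projection onto \(\mathcal N\) along \(\mathcal M\) has norm at most \(2m\). Hence

\[
\|v\|\le(1+2m)\operatorname{dist}(v,\mathcal N)\qquad(v\in\mathcal M).\tag{4.1}
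\]

*Step 2: an error bound.* Let \(v\perp\mathcal N\) be a unit vector, and suppose that \(\Delta=\|v-Tv\|\le1\). Then \(\sum_iu_i^+=O(\Delta)\) and \(y_i=w+O(\Delta)\). Therefore

\[
\sum_ir_i^TS_i(I-S_i)r_i=\sum_iy_i^Tu_i^+=O(\Delta).
\]

By \((\mathrm A_\varepsilon)\), the eigenvalues of \(S_i\) other than \(0\) and \(1\) lie in \([\varepsilon/2,1-\varepsilon/2]\). So \((\Pi_i-\Pi_i')r_i=O(\sqrt\Delta)\). It follows that

\[
\Pi_iw,\qquad(I-\Pi_i')u_i,\qquad\sum_i\Pi_i'u_i
\]

are all \(O(\sqrt\Delta)\). Lemma 4.1 now gives \(1=\operatorname{dist}(v,\mathcal N)=O(\sqrt\Delta)\), so \(\Delta\) is bounded below.

By homogeneity and (4.1), there is \(\delta=\delta(m,\varepsilon)\in(0,1)\) such that

\[
\|(I-T)v\|\ge2\delta\|v\|\qquad(v\in\mathcal M).\tag{4.2}
\]

*Step 3: the rate.* By (4.2), the resolvent of \(T|_{\mathcal M}\) has norm at most \(1/\delta\) when \(|z-1|\le\delta\). Put \(\rho=(1-\delta^2/50)^{1/2}\). Every other \(z\) with \(|z|\ge\rho\) lies outside \(\mathbb D\), where Theorem 4.1 applies. So this resolvent is uniformly bounded on \(|z|\ge\rho\).

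Cauchy's formula on the circle \(|z|=\rho\) gives \(\|T^k|_{\mathcal M}\|\le C\rho^k\). The theorem follows by decomposing the initial error along \(\mathcal N\oplus\mathcal M\). The iterates \(x_i^k\) converge because \(A_i\) has full column rank. \(\square\)

By a union bound, Theorems 4.1 and 4.2 hold simultaneously for all \(m!\) fixed orders of the blocks.

### 4.3 Local convergence for nonsmooth problems

Test problems are often generated by planting a KKT point. Let \(f_i\) be convex and \(C^2\). Let \(\psi_i\) be polyhedral and convex, such as an \(\ell_1\)-norm or the indicator of a box. Fix \(\lambda^*\), \(x_i^*\), and \(\zeta_i\) in the relative interior of \(\partial\psi_i(x_i^*)\). Then draw \(A_i=O_i\bar A_i\), and set

\[
\theta_i(x_i)=f_i(x_i)+\psi_i(x_i)+\big(A_i^T\lambda^*-\nabla f_i(x_i^*)-\zeta_i\big)^Tx_i,\qquad b=\sum_iA_ix_i^* .
\]

The *reduced data* are the restrictions of \(A_i\) and of the quadratic form \(\nabla^2f_i(x_i^*)\) to \(\mathcal U_i=(\partial\psi_i(x_i^*)-\zeta_i)^\perp\).

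**Corollary 4.1** Suppose that the reduced data satisfy \((\mathrm A_\varepsilon)\) and \(n_0<l<n\). With high probability, DADMM converges linearly to \((x^*,\lambda^*)\) from all sufficiently close starting points.

**Proof** For \(x_i\in x_i^*+\mathcal U_i\) near \(x_i^*\), polyhedrality gives \(\partial\psi_i(x_i)\supset\partial\psi_i(x_i^*)\). The latter set contains a neighbourhood of \(\zeta_i\) in \(\zeta_i+\mathcal U_i^\perp\).

In the \(i\)-th subproblem, replace \(\psi_i\) by \(\zeta_i^Tx_i\) and restrict to \(x_i^*+\mathcal U_i\). By the implicit function theorem, the minimizer is a \(C^1\) function of the inputs. For inputs near the KKT point, the inclusion above shows that it also solves the original subproblem.

So the DADMM map is \(C^1\) near its fixed point, and its derivative is the matrix \(T\) of the reduced data. Since \(n_0<l<n\), Lemma 4.1 gives \(\mathcal N=\{0\}\). By Theorem 4.2, the spectral radius of \(T\) is below \(1\). The map is therefore a local contraction in a suitable norm. \(\square\)

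## 5 Two examples

### 5.1 Random orientation does not rescue the Jacobian splitting

Let \(\theta_i=0\) and \(n>4l/3\). Then \((\mathrm A_{1/3})\) holds for every \(\beta\), so Theorem 4.2 applies to DADMM. For DALM, the residual \(r=\sum_iu_i\) obeys

\[
r^+=r+\Big(\sum_i\Pi_i\Big)(w-r),\qquad w^+=w-r^+ .
\]

The matrix \(\sum_i\Pi_i\) has trace \(n\), so it has an eigenvalue \(g>4/3\). On the corresponding eigenvector, the characteristic polynomial of this recursion is \((z-1)^2+g(2z-1)\). It is negative at \(z=-1\), and hence has a root below \(-1\). Thus DALM is unstable for every orientation and every \(\beta\). The same threshold underlies the optimal proximal parameter in [12].

### 5.2 The quadratic assumption cannot simply be dropped

Let \(m=3\), \(\bar A_i=I\) and \(\theta_i(x)=d^Tx+\sqrt{10}\,\|x\|\), where \(d\) and \(b\) are fixed unit vectors. We show that, for a suitable fixed \(\beta\), the KKT point is linearly unstable with probability tending to one.

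Use the variables \(O_ix_i\), and put \(d_i=O_id\). First suppose that \(d_1,d_2,d_3,b\) are orthonormal. With \(t=\sqrt{28/3}\), a KKT point is

\[
\lambda^*=\tfrac13(d_1+d_2+d_3)+tb,\qquad O_ix_i^*=\frac{\lambda^*-d_i}{3t}.
\]

The unit vectors \(a_i=(\lambda^*-d_i)/\sqrt{10}\) have pairwise inner products \(0.9\), and the Hessians at this point are \(3t(I-a_ia_i^T)\). The \(a_i\) are linearly independent, so the linearized KKT system is nonsingular.

As \(\beta\to0\), the matrices \(S_i\) of the linearized method tend to \(a_ia_i^T\). The product \((I-a_3a_3^T)(I-a_2a_2^T)(I-a_1a_1^T)\) has among its eigenvalues the roots of

\[
\xi^2-1.701\,\xi+0.729=0.
\]

By Lemma 2.1, the nonreal solutions of \(z^2=\xi(2z-1)\) are eigenvalues of the limiting matrix \(T\). One of them is \(z\approx0.921+0.446\,\mathrm i\), of modulus about \(1.024\). Fix \(\beta\) small enough that an eigenvalue of modulus above \(1.02\) remains.

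For Haar \(O_i\), the Gram matrix of \(d_1,d_2,d_3,b\) tends to the identity in probability. Their four-dimensional span is invariant under DADMM. On this span, the KKT point and the linearization depend continuously on the four vectors. So, with probability tending to one, the linearization has an eigenvalue of modulus above \(1.01\).

Unlike in Section 4.3, the solution here depends on the rotations, and it aligns the Hessians of the three blocks.

## 6 Conclusions

For a fixed number of randomly oriented convex quadratic blocks, the spectrum of DADMM away from \(1\) lies, with high probability, in a disc that does not depend on the objective, the penalty or the number of blocks. Under \((\mathrm A_\varepsilon)\), the method converges linearly without back substitution, while the direct Jacobian splitting can diverge on the same problems.

Our limiting argument gives no explicit bound on the required dimension, and the constant \(1/50\) is not optimized. We do not claim convergence when \(n/l\) or \(n_0/l\) tends to \(1\), or when \(m\) grows with \(l\). Structured problems, including the graphical model tested in [23], also lie outside the model.
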